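\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{L\arabic{lemma}}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bgamma}{\boldsymbol\gamma}
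\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\bOmega}{\boldsymbol\Omega}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bTheta}{\boldsymbol\Theta}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\DeclareMathOperator{\diag}{diag}

\title{\large\bf A Counting Proof of False Discovery Rate Control for
Knockoff-Based $p$-values in High-Dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Chang, Li, Tang and Zhu on asymptotic false
discovery rate control with paired $p$-values built from model-X knockoffs and the
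debiased Lasso. Their proof rests on uniform laws of large numbers for the null
exceedances. Ours is a union bound over the number $k$ of rejections. Counting tuples of
false rejections shows that, for each large $k$, an excess of false rejections has
probability at most $k^{-2}$. One argument covers both the Benjamini-Hochberg procedure
and its two-step version, and the two-step version turns out to need no additional
sparsity assumptions. The required properties of the Lasso, scaled Lasso and CLIME
estimators are derived directly. Bernstein's inequality is the only result that we quote.
\end{abstract}

\noindent{\sl Keywords:} Benjamini-Hochberg procedure, debiased Lasso, false discovery
proportion, limited independence, model-X knockoff.

\section{Introduction}\label{sec:intro}

\subsection{Overview}

The Benjamini-Hochberg (BH) procedure \citep{BH95} is the standard way to control the false
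discovery rate (FDR) among many tests. It is valid for independent $p$-values and under a
form of positive dependence \citep{BY01}, but it can exceed its nominal level for
correlated two-sided Gaussian tests \citep{Dob26,Lei26}. This matters in regression, where
the estimated coefficients inherit correlations from the design.

Knockoff variables \citep{BC15,CFJL18} can be used to remove these correlations. When the
response is regressed on the covariates together with their knockoffs, the sum and the
difference of each pair of fitted coefficients estimate the same parameter. The differences
are uncorrelated with each other and with the sums. \citet{ST22} exploit this for least
squares: they screen with the sums and apply the BH procedure to the differences.
\citet{CLTZ25} carry the construction to high dimensions by means of the debiased Lasso.
Their main results, Theorems 1 and 2 of that paper, establish asymptotic FDR control
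without and with the screening step. The purpose of the present paper is to prove these
results more simply.

\subsection{Existing proofs in high-dimensional multiple testing}

With $d$ hypotheses and $n\ll d$ observations, the decorrelation is only approximate. The
Gaussian part of the statistics has a covariance matrix of rank at most $n$. This matrix is
close to its limit entry by entry, but not in operator norm, so the classical results for
independent $p$-values do not apply.

The established way around this difficulty is that of \citet{Liu13} and \citet{LS14}; see
also \citet{BCCHK18} and, for the debiased Lasso, \citet{JJ19}. One shows that the number
of null statistics exceeding $t$ is close to its mean, in relative terms, uniformly over a
growing range of $t$. This takes a discretization of the range and sharp estimates of joint
tail probabilities, from which a variance bound is obtained at each grid point.
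\citet{CLTZ25} follow this route twice, using bivariate normal probabilities for the BH
procedure and four-dimensional ones for the two-step procedure. Their proofs go through an
auxiliary theorem and twelve lemmas. They also invoke the restricted eigenvalue theorem of
\citet{RZ13} and published error bounds for the Lasso, the scaled Lasso and CLIME.

Recently, \citet{SG26} and \citet{Wei26} have obtained dimension-free FDR bounds under much
more general Gaussian dependence. Those bounds are larger than the nominal level, so they
do not yield the results considered here.

\subsection{Motivation, the argument, and our contributions}\label{sec:idea}

A uniform law of large numbers gives more than is needed. FDR control asks only for an upper
bound on the number of false rejections, and the BH threshold takes only $d$ values, one for
each possible number $k$ of rejections. It is therefore enough to have upper tail bounds
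that are summable in $k$.

We obtain them by counting. Let $\alpha$ be the nominal level and $\pi_0$ the proportion of
true nulls. At the $k$-th threshold, $m$ nearly uncorrelated true nulls are all rejected
with probability at most $\{(1+\epsilon)\alpha k/d\}^m$, because their joint density lies
below a multiple of a product density. The expected number of such $m$-tuples of false
rejections is thus at most $\{(\pi_0\alpha+\epsilon)k\}^m$. On the other hand, any set of
$(\pi_0\alpha+3\epsilon)k$ true nulls contains at least $\{(\pi_0\alpha+2\epsilon)k\}^m$
nearly uncorrelated tuples. Markov's inequality, with $m$ a multiple of $\log k$, gives the
tail bound $k^{-2}$.

This argument needs no grid, no variance calculation and no lower bound on a joint tail
probability, and it treats the two procedures at once. We also shorten the analysis of the
estimators. The single inequality stating that the true precision matrix is feasible for
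CLIME takes the place of the restricted eigenvalue condition, and one calculation then
handles both the Lasso and the scaled Lasso. The resulting theorem has the same conclusions
as Theorems 1 and 2 of \citet{CLTZ25} under fewer assumptions.

The ingredients have precedents. Bounding an upper tail by counting $m$-tuples is the method
of \citet{SSS95} for variables with limited independence. Counting only tuples that are
independent in a graph is familiar from \citet{ET90} and \citet{JR02}, and \citet{GY07}
combine limited independence with a dependency graph. Our Gaussian bound is an elementary
relative of the decoupling inequality of \citet{KLS82}, proved by a standard comparison of
densities. \citet{Lei26} and \citet{Wei26} sum Chernoff bounds over BH ranks for
conditionally independent statistics. Our treatment of the Lasso follows the sup-norm
arguments of \citet{Lou08} and \citet{YZ10}, and the bound for CLIME follows \citet{CLL11}.
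As in \citet{LS14} and \citet{CLTZ25}, a few strong signals ensure that the number of
rejections diverges. Our contribution is to combine these tools so that the uniform laws of
large numbers are no longer needed.

\subsection{Notation and organization}

Let $[d]=\{1,\ldots,d\}$, let $|\cdot|_q$ be the $\ell_q$-norm of a vector, and let $\be_i$
be the $i$-th coordinate vector. For a matrix $\bA$, $|\bA|_\infty$ is its largest absolute
entry and $\|\bA\|_1$ its largest absolute column sum, so that
$|\bA\bB|_\infty\le|\bA|_\infty\|\bB\|_1$. The sub-Gaussian norm of a random vector $\bz$ is
$\|\bz\|_{\psi_2}=\sup_{|\bp|_2=1}\sup_{q\ge1}q^{-1/2}(\E|\bp^\top\bz|^q)^{1/q}$. Limits are
taken as $n\to\infty$ with $d=d_n\to\infty$, and $C$ is a constant that may change from line
to line. We put
\[
L=\log(2d)\,,\qquad r=(L/n)^{1/2}\,,\qquad G(t)=2\{1-\Phi(t)\}\quad(t\in\R)\,,
\]
where $\Phi$ is the standard normal distribution function, with density $\phi$. Recall that
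$G(t)\le\min(1,t^{-1})e^{-t^2/2}$ for $t>0$.

Section \ref{sec:method} describes the procedures, Section \ref{sec:theory} states the
results, and Section \ref{sec:disc} discusses their scope. The theorems are proved in
Appendix \ref{app:thm} from four lemmas, which are proved in Appendix \ref{app:lem}.

\section{Methodology}\label{sec:method}

The model, estimators and procedures of this section are those of \citet{CLTZ25}.

\subsection{Setting and background}

We observe $\by=\bX\bbeta_0+\beps\in\R^n$ with $\bbeta_0=(\beta_1^0,\ldots,\beta_d^0)^\top$,
and we test $H_{0,j}:\beta_j^0=0$ for every $j\in[d]$. Let $\tilde\bX$ be a matrix of model-X
knockoffs. The rows of $\bZ=(\bX,\tilde\bX)$ are independent copies of a centered vector
$\bz\in\R^{2d}$ with covariance matrix
\[
\bGamma=\begin{pmatrix}\bSigma&\bSigma-\bD\\ \bSigma-\bD&\bSigma\end{pmatrix},
\]
where $\bD$ is diagonal. Thus $\by=\bZ\bgamma_0+\beps$ with
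$\bgamma_0=(\bbeta_0^\top,\bzero^\top)^\top$. Writing $\bTheta_0=\bGamma^{-1}$, we have
\begin{equation}\label{eq:Omega}
\bOmega:=\bT\bTheta_0\bT^\top=
\begin{pmatrix}2(2\bSigma-\bD)^{-1}&\bzero\\ \bzero&2\bD^{-1}\end{pmatrix}
\quad\text{for}\quad
\bT=\begin{pmatrix}\bI_d&\bI_d\\ \bI_d&-\bI_d\end{pmatrix},
\end{equation}
because $2^{-1/2}\bT$ is orthogonal and $\bT\bGamma\bT^\top=2\diag(2\bSigma-\bD,\bD)$.

\subsection{Multiple testing with paired $p$-values}

Let $\hat\bGamma=n^{-1}\bZ^\top\bZ$. The Lasso, CLIME \citep{CLL11} and scaled Lasso
\citep{SZ12} estimators are
\begin{align}
\hat\bgamma&\in\arg\min_{\bgamma}\big\{n^{-1}|\by-\bZ\bgamma|_2^2+\varrho_1|\bgamma|_1\big\}\,,
\label{eq:lasso}\\
\hat\bTheta&\in\arg\min_{\bTheta}\Big\{\sum_{i,j}|\Theta_{i,j}|:\,
|\hat\bGamma\bTheta-\bI_{2d}|_\infty\le\varrho_2\Big\}\,,\label{eq:clime}\\
(\check\bgamma,\hat\sigma)&\in\arg\min_{\bgamma,\,s>0}
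\big\{(2sn)^{-1}|\by-\bZ\bgamma|_2^2+s/2+\varrho_3|\bgamma|_1\big\}\,,\label{eq:scaled}
\end{align}
where $\hat\bTheta$ is a function of $\bZ$ alone. The debiased estimator
\citep{ZZ14,vdG14,JM14} is
$\hat\bgamma^{(\rm bc)}=\hat\bgamma+n^{-1}\hat\bTheta^\top\bZ^\top(\by-\bZ\hat\bgamma)$, so
that
\begin{equation}\label{eq:debias}
\hat\bgamma^{(\rm bc)}=\bgamma_0+n^{-1}\hat\bTheta^\top\bZ^\top\beps
+(\hat\bTheta^\top\hat\bGamma-\bI_{2d})(\bgamma_0-\hat\bgamma)\,.
\end{equation}
With $\hat\bLambda=\bT\hat\bTheta^\top\hat\bGamma\hat\bTheta\bT^\top$, the test statistics are
\[
t_i=\frac{n^{1/2}(\bT\hat\bgamma^{(\rm bc)})_i}{\hat\sigma\hat\Lambda_{i,i}^{1/2}}\,,
\qquad i\in[2d]\,.
\]
The proofs will show that they are well defined with probability tending to one. The pair
$(t_j,t_{j+d})$ is used to test $H_{0,j}$, as in Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{BH procedure at level $\alpha\in(0,1)$ with screening level $\lambda\in(\alpha,1]$}
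\label{alg}
\begin{algorithmic}
\STATE\textbf{Step 1}. For $j\in[d]$, put $\tilde P_j=G(|t_{j+d}|)$ if $G(|t_j|)\le\lambda$,
and $\tilde P_j=1$ otherwise.
\STATE\textbf{Step 2}. Sort these values as $\tilde P_{(1)}\le\cdots\le\tilde P_{(d)}$. Let
$R$ be the largest $k$ with $\tilde P_{(k)}\le\alpha k/(\lambda d)$, or $R=0$ if there is
none.
\STATE\textbf{Step 3}. Reject the $R$ hypotheses with the smallest $\tilde P_j$.
\end{algorithmic}
\end{algorithm}

The choice $\lambda=1$ gives the BH procedure, which is Algorithm 1 of \citet{CLTZ25}. The
choice $\lambda=\sqrt\alpha$ gives their Algorithm 2, the Bonferroni-Benjamini-Hochberg
procedure. A general $\lambda<1$ gives their Algorithm A1.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Overview}

We work under four conditions, in which $\sigma$, $C_{\min}$, $C_{\max}$, $\kappa$ and $M$
are positive constants.

\begin{condition}\label{c:err}
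$\beps\sim\cN(\bzero,\sigma^2\bI_n)$, independently of $\bZ$.
\end{condition}

\begin{condition}\label{c:des}
The eigenvalues of $\bGamma$ lie in $[C_{\min},C_{\max}]$, and
$\|\bGamma^{-1/2}\bz\|_{\psi_2}\le\kappa$.
\end{condition}

\begin{condition}\label{c:tune}
$\|\bTheta_0\|_1\le M$. The tuning parameters are all of order $r$, with
\[
\varrho_1\ge8\sigma C_{\max}^{1/2}\,r\,,\qquad
\varrho_2\ge8e\kappa^2(C_{\max}/C_{\min})^{1/2}\,r\,,\qquad
\varrho_3\ge8C_{\max}^{1/2}\,r\,.
\]
\end{condition}

\begin{condition}\label{c:sig}
The set $\cH=\{j:|\beta_j^0|\ge2\sqrt2\,C_{\min}^{-1/2}\sigma(n^{-1}\log d)^{1/2}\}$
satisfies $|\cH|\to\infty$.
\end{condition}

These are implied by the assumptions of \citet{CLTZ25}. Their tuning parameters are
specified in their Theorem T1, Condition 3 and Lemma L4. There the three factors $8$ above
are replaced by numbers at least as large as $4\{3(\tau+1)\}^{1/2}$, $4\{6(\tau+2)\}^{1/2}$
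and $10$, respectively, with $\tau>2$. They also assume $|\cH|\ge\log\log d$ and a bound
$s_d$ on the $\ell_q$-sparsity of the rows of $\bTheta_0$.

\subsection{Main results}

Let $\cH_0=\{j:\beta_j^0=0\}$, $\cH_1=[d]\setminus\cH_0$ and $\pi_0=|\cH_0|/d$. The false
discovery proportion $\FDP$ is the number of rejected $j\in\cH_0$ divided by $\max(R,1)$, and
$\FDR=\E(\FDP)$.

\begin{theorem}\label{thm:fdr}
Fix $0<\alpha<\lambda\le1$. Suppose that Conditions {\rm\ref{c:err}--\ref{c:sig}} hold, that
$|\cH_1|\le s_0\ll n^{1/2}(\log d)^{-3/2}$, and that $\log d\ll n^{1/5}$. Then Algorithm
{\rm\ref{alg}} satisfies
\[
\PP(\FDP\le\pi_0\alpha+\epsilon)\to1\ \text{ for every }\epsilon>0\,,
\qquad\text{and}\qquad\FDR\le\pi_0\alpha+o(1)\,.
\]
\end{theorem}

The proof is in Section \ref{pf:fdr}. The cases $\lambda=1$ and $\lambda=\sqrt\alpha$ contain
Theorems 1 and 2 of \citet{CLTZ25}. Both of those assume $\log d\ll n^{1/(5+2\vartheta)}$ for
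some $\vartheta>0$. The second also assumes $s_d^2\ll d$ and
$s_0\lesssim n^{1/2}(\log d)^{-5/2-2\vartheta}$, neither of which is needed here.

The remaining main result of that paper concerns the power $\Psi_\lambda$, the expected
fraction of $\cH_1$ that Algorithm \ref{alg} rejects.

\begin{theorem}\label{thm:power}
Suppose in addition that $|\beta_j^0|\ge8\sqrt2\,C_{\min}^{-1/2}\sigma(n^{-1}\log d)^{1/2}$
for every $j\in\cH_1$. Then $\Psi_\lambda\to1$ for each $\lambda\in(\alpha,1]$.
\end{theorem}

The proof is in Section \ref{pf:power}. In particular $\Psi_{\sqrt\alpha}\ge\Psi_1-o(1)$,
which is Theorem 3 of \citet{CLTZ25}.

\begin{remark}\label{rem}
If $|\cH|\ge\log\log d$, as \citet{CLTZ25} assume, then the requirement $\log d\ll n^{1/5}$
can be deleted from Theorem {\rm\ref{thm:fdr}}. This refinement is proved in Section
{\rm\ref{pf:rem}}. It is not needed to recover their results.
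\end{remark}

\section{Discussion}\label{sec:disc}

The proof shows how little independence the two procedures require. When $k$ hypotheses are
rejected, it suffices that the joint rejection probabilities of about $\log k$ true nulls at
a time are nearly bounded by the products of their nominal values. Knockoffs enter only
through the block structure \eqref{eq:Omega}. The randomness of the design is used only to
verify the two inequalities \eqref{eq:design} below, so the theorems also hold for fixed
designs that satisfy them.

Our density comparison uses Gaussian errors, as do the main theorems of \citet{CLTZ25}. The
supplement to that paper also treats a data-splitting variant with estimated knockoffs and
sub-Gaussian errors, under stronger growth conditions. We do not reprove that extension.

\appendix

\section{Proofs of Theorems \ref{thm:fdr} and \ref{thm:power}}\label{app:thm}

We assume the conditions of Theorem \ref{thm:fdr} and take $n$ large. Then $s_0\ge1$, and the
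sparsity assumption says that $s_0rL\to0$. The assumption $\log d\ll n^{1/5}$ says that
$rL^2\to0$, and it is used only in Step 2 of Section \ref{pf:fdr}.

By \eqref{eq:Omega}, $2/C_{\max}\le\Omega_{i,i}\le2/C_{\min}$ and $\|\bOmega\|_1\le4M$. Since
$\bD$ is diagonal, the correlation matrix associated with $\bOmega$ has the form
$\diag(\bA,\bI_d)$, where
\begin{equation}\label{eq:A}
A_{j,j}=1\qquad\text{and}\qquad\|\bA\|_1\le B:=2MC_{\max}\,.
\end{equation}
For $i\in[2d]$, define the signal and noise parts of $t_i$ by
\[
\mu_i=\frac{n^{1/2}(\bT\bgamma_0)_i}{\sigma\Omega_{i,i}^{1/2}}\,,\qquad
w_i=\frac{(\bT\hat\bTheta^\top\bZ^\top\beps)_i}{n^{1/2}\sigma\Omega_{i,i}^{1/2}}\,,
\]
and note that $(\bT\bgamma_0)_j=(\bT\bgamma_0)_{j+d}=\beta_j^0$. The first two lemmas reduce
the problem to one about $\bw=(w_1,\ldots,w_{2d})^\top$. They are proved in Sections
\ref{pf:design} and \ref{pf:rep}.

\begin{lemma}\label{l:design}
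With probability tending to one,
\begin{equation}\label{eq:design}
|\hat\bGamma\bTheta_0-\bI_{2d}|_\infty\le\varrho_2\qquad\text{and}\qquad
\max_{i\in[2d]}\hat\Gamma_{i,i}\le2C_{\max}\,.
\end{equation}
\end{lemma}

From now on, except in Section \ref{pf:design}, we condition on a matrix $\bZ$ satisfying
\eqref{eq:design}. All constants and all $o(1)$ terms are uniform over such matrices, so by
Lemma \ref{l:design} it suffices to prove the theorems conditionally.

\begin{lemma}\label{l:rep}
There are deterministic positive $\rho=O(r)$ and $h=O(s_0rL^{1/2})$ with the following
properties.
\begin{itemize}
\item[\rm(i)] The vector $\bw$ is centered Gaussian, and
$|\mathrm{Var}(\bw)-\diag(\bA,\bI_d)|_\infty\le\rho$.
\item[\rm(ii)] On an event $\cE$ with $\PP(\cE)\to1$, we have $|\bw|_\infty\le2L^{1/2}$ and
$|t_i-a_i\mu_i-w_i|\le h$ for all $i\in[2d]$, where $\max_i|a_i-1|\le Cr$.
\end{itemize}
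\end{lemma}

For real $k\in[1,d]$, put $u=G^{-1}(\lambda)\ge0$, $v_k=G^{-1}\{\alpha k/(\lambda d)\}>0$ and
\[
\cV_k=\{j\in\cH_0:\,|w_j|\ge u-h,\ |w_{j+d}|\ge v_k-h\}\,.
\]
The next lemma is the counting bound of Section \ref{sec:idea}. It is proved in Section
\ref{pf:count}.

\begin{lemma}\label{l:count}
For each $\epsilon\in(0,1)$ there is a constant $c>0$ such that
\[
\PP\{|\cV_k|\ge(\pi_0\alpha+3\epsilon)k\}\le e^{-\epsilon m/3}
\]
for all $k\in[1,d]$ and all positive integers $m$ with $m^2\le ck$ and
$hL^{1/2}+m\rho L\le c$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:fdr}}\label{pf:fdr}

\textbf{Step 1}. \emph{For each fixed integer $b$, $\PP(R\ge b)\to1$.}
For large $d$, the hypothesis $H_{0,j}$ is rejected whenever
\begin{equation}\label{eq:reject}
\min(|t_j|,|t_{j+d}|)\ge(3\log d)^{1/2}\,,
\end{equation}
since both of its $p$-values are then at most $d^{-3/2}\le\alpha/d$. Fix $b$ elements $j$ of
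$\cH$. For each of them, $\Omega_{i,i}\le2/C_{\min}$ gives
$\min(|\mu_j|,|\mu_{j+d}|)\ge2(\log d)^{1/2}$, while $w_j$ and $w_{j+d}$ are centered with
bounded variance. By Lemma \ref{l:rep}(ii), all $b$ elements satisfy \eqref{eq:reject} with
probability tending to one.

\medskip\noindent
\textbf{Step 2}. \emph{A union bound over the value of $R$.}
A rejected $j$ has $\tilde P_j\le\alpha R/(\lambda d)<1$, so $|t_j|\ge u$ and
$|t_{j+d}|\ge v_R$. If $j\in\cH_0$, then $\mu_j=\mu_{j+d}=0$, and hence $j\in\cV_R$ on $\cE$.
Therefore
\begin{equation}\label{eq:fdp}
\FDP\le|\cV_R|/R\qquad\text{on }\cE\cap\{R\ge1\}\,.
\end{equation}
Fix $\epsilon\in(0,1)$ and let $m_k=\lceil6\epsilon^{-1}\log k\rceil$. Take $b\ge2$ so large
that $m_k^2\le ck$ for all $k\ge b$. Uniformly in $k\le d$,
\[
hL^{1/2}+m_k\rho L=O(s_0rL+rL^2)\to0\,.
\]
Thus Lemma \ref{l:count} applies with $m=m_k$ for $b\le k\le d$, and
\begin{align*}
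\PP(\FDP>\pi_0\alpha+3\epsilon)
&\le\PP(\cE^{\rm c})+\PP(R<b)+\sum_{k=b}^d\PP\{|\cV_k|\ge(\pi_0\alpha+3\epsilon)k\}\\
&\le o(1)+\sum_{k\ge b}k^{-2}\,.
\end{align*}
Letting $n\to\infty$ and then $b\to\infty$ proves the first assertion. The second follows
because $0\le\FDP\le1$. \qed

\subsection{Proof of Theorem \ref{thm:power}}\label{pf:power}

Every $j\in\cH_1$ now has $\min(|\mu_j|,|\mu_{j+d}|)\ge8(\log d)^{1/2}$. On $\cE$ we have
$|\bw|_\infty\le2L^{1/2}$, so by Lemma \ref{l:rep}(ii) every $j\in\cH_1$ satisfies
\eqref{eq:reject}. Hence $\Psi_\lambda\ge\PP(\cE)\to1$. \qed

\subsection{Proof of Remark \ref{rem}}\label{pf:rem}

In Step 2, apply Lemma \ref{l:count} only at $k_l=\min\{(1+\epsilon)^l,d\}$ for
$b\le l\le\lceil\log d/\log(1+\epsilon)\rceil$, with $m=\lceil6\epsilon^{-1}\log l\rceil$.
For large $b$ we have $m^2\le ck_l$. Moreover $m=O(\log L)=O(s_0)$, because
$s_0\ge|\cH|\ge\log\log d$, and so $hL^{1/2}+m\rho L=O(s_0rL)\to0$. Outside an event of
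probability $\sum_{l\ge b}l^{-2}$, we therefore have
$|\cV_{k_l}|<(\pi_0\alpha+3\epsilon)k_l$ for all these $l$. By Step 1, with probability
tending to one, $k_{l-1}<R\le k_l$ for one of them. Then $\cV_R\subseteq\cV_{k_l}$, and
\eqref{eq:fdp} gives $\FDP\le(1+\epsilon)(\pi_0\alpha+3\epsilon)$ on $\cE$. We conclude as
before. \qed

\section{Proofs of Lemmas \ref{l:design}--\ref{l:gauss}}\label{app:lem}

\subsection{Proof of Lemma \ref{l:design}}\label{pf:design}

We use Bernstein's inequality \citep[Theorem 2.10]{BLM13} in the following form. If
$\zeta_1,\ldots,\zeta_n$ are independent and $\E|\zeta_l|^q\le q!K^q$ for all integers
$q\ge2$, then for $x>0$,
\[
\PP\bigg\{\bigg|\frac1n\sum_{l=1}^n(\zeta_l-\E\zeta_l)\bigg|\ge
2K\Big(\frac xn\Big)^{1/2}+\frac{Kx}{n}\bigg\}\le2e^{-x}\,.
\]
Let $\bp_1,\bp_2\in\R^{2d}$ be nonzero. By Condition \ref{c:des}, the Cauchy-Schwarz
inequality and $q^q\le e^qq!$, the variable $(\bp_1^\top\bz)(\bp_2^\top\bz)$ satisfies the
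moment condition with $K=2e\kappa^2|\bGamma^{1/2}\bp_1|_2|\bGamma^{1/2}\bp_2|_2$. Take
$x=3L$. Once $r\le1/6$, we obtain
\[
|\bp_1^\top(\hat\bGamma-\bGamma)\bp_2|\le
8e\kappa^2|\bGamma^{1/2}\bp_1|_2|\bGamma^{1/2}\bp_2|_2\,r
\]
except with probability $2(2d)^{-3}$. Apply this to the $O(d^2)$ pairs
$(\be_i,\bTheta_0\be_j)$ and $(\be_i,\be_i)$. Since $|\bGamma^{1/2}\be_i|_2^2\le C_{\max}$,
$|\bGamma^{1/2}\bTheta_0\be_j|_2^2\le C_{\min}^{-1}$ and $r\to0$, we get \eqref{eq:design}
with probability $1-O(d^{-1})$. \qed

\subsection{Proof of Lemma \ref{l:rep}}\label{pf:rep}

\textbf{Step 1}. \emph{The covariance.}
By \eqref{eq:design}, $\bTheta_0$ is feasible in \eqref{eq:clime}. That program separates
over columns, so $\|\hat\bTheta\|_1\le\|\bTheta_0\|_1\le M$. Hence the entries of
\[
\hat\bTheta^\top\hat\bGamma\hat\bTheta-\bTheta_0
=\hat\bTheta^\top(\hat\bGamma\hat\bTheta-\hat\bGamma\bTheta_0)
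+(\hat\bTheta^\top\hat\bGamma-\bI_{2d})\bTheta_0
\]
are at most $3M\varrho_2$ in absolute value, and
$|\hat\bLambda-\bOmega|_\infty\le12M\varrho_2$. By Condition \ref{c:err}, $\bw$ is centered
Gaussian with covariances $\hat\Lambda_{i,j}/(\Omega_{i,i}\Omega_{j,j})^{1/2}$. This proves
(i) with $\rho=6MC_{\max}\varrho_2$.

\medskip\noindent
\textbf{Step 2}. \emph{The event $\cE$.}
Put $\sigma_*=n^{-1/2}|\beps|_2$, and let $\cE$ be the event that
\[
|\bw|_\infty\le2L^{1/2}\,,\qquad
|n^{-1}\bZ^\top\beps|_\infty\le2\sigma C_{\max}^{1/2}r\,,\qquad
|\sigma_*^2/\sigma^2-1|\le r\,.
\]
The coordinates of $\bw$ and of $n^{-1}\bZ^\top\beps$ are centered normal with variances at
most $2$ and $2\sigma^2C_{\max}/n$, respectively. So each of the first two inequalities fails
with probability at most $2d\,G\{(2L)^{1/2}\}\le(2L)^{-1/2}$. By Chebyshev's inequality, the
third fails with probability at most $2/(nr^2)=2/L$. We work on $\cE$ in the remaining steps.

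\medskip\noindent
\textbf{Step 3}. \emph{The Lasso and the scaled Lasso.}
Minimizing over $s$ turns \eqref{eq:scaled} into the square-root Lasso \citep{BCW11}. Thus
$\hat\bgamma$ and $\check\bgamma$ each minimize $f(\bgamma)+\varrho|\bgamma|_1$ with $f$
convex. In the first case $f(\bgamma)=n^{-1}|\by-\bZ\bgamma|_2^2$ and $\varrho=\varrho_1$. In
the second case $f(\bgamma)=n^{-1/2}|\by-\bZ\bgamma|_2$, $\varrho=\varrho_3$ and
$\hat\sigma=f(\check\bgamma)$. The gradients at $\bgamma_0$ are $-2\bZ^\top\beps/n$ and
$-\bZ^\top\beps/(n\sigma_*)$. As $\sigma_*\ge\sigma/2$, Condition \ref{c:tune} gives
$|\nabla f(\bgamma_0)|_\infty\le\varrho/2$ in both cases.

Write the minimizer as $\bgamma_0+\bg$. By convexity and minimality,
\[
-\frac\varrho2|\bg|_1\le f(\bgamma_0+\bg)-f(\bgamma_0)
\le\varrho(|\bgamma_0|_1-|\bgamma_0+\bg|_1)
\le\varrho\Big(2\sum_{j\in\cH_1}|g_j|-|\bg|_1\Big).
\]
Hence $|\bg|_1\le4s_0|\bg|_\infty$, and in the second case
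$|\hat\sigma-\sigma_*|\le\varrho_3|\bg|_1$. The first-order conditions bound
$|n^{-1}\bZ^\top\beps-\hat\bGamma\bg|_\infty$ by $\varrho_1/2$ in the first case and by
$\hat\sigma\varrho_3$ in the second (trivially so if the residual vanishes). In both cases,
therefore, $|\hat\bGamma\bg|_\infty\le Cr(1+|\bg|_1)$. Since
$\bg=\bTheta_0\hat\bGamma\bg-(\bTheta_0\hat\bGamma-\bI_{2d})\bg$, it follows from
\eqref{eq:design} that
\[
|\bg|_1\le4s_0|\bg|_\infty\le4s_0\big(M|\hat\bGamma\bg|_\infty+\varrho_2|\bg|_1\big)
\le Cs_0r(1+|\bg|_1)\,.
\]
Because $s_0r\to0$, this gives $|\bg|_1\le Cs_0r$. We conclude that
\[
|\hat\bgamma-\bgamma_0|_1\le Cs_0r\qquad\text{and}\qquad|\hat\sigma/\sigma-1|\le Cr\,.
\]
In particular $\hat\sigma>0$, so the minimum in \eqref{eq:scaled} is attained.

\medskip\noindent
\textbf{Step 4}. \emph{The statistics.}
By \eqref{eq:debias}, $t_i=a_i(\mu_i+w_i+\Delta_i)$, where
\[
a_i=\frac{\sigma\Omega_{i,i}^{1/2}}{\hat\sigma\hat\Lambda_{i,i}^{1/2}}\qquad\text{and}\qquad
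|\Delta_i|\le Cn^{1/2}\varrho_2|\hat\bgamma-\bgamma_0|_1\le Cs_0rL^{1/2}\,.
\]
Steps 1 and 3 give $|a_i-1|\le Cr$. Therefore
$|t_i-a_i\mu_i-w_i|\le|a_i-1||w_i|+a_i|\Delta_i|\le Cs_0rL^{1/2}$, which proves (ii). \qed

\subsection{Proof of Lemma \ref{l:count}}\label{pf:count}

We need one fact about Gaussian vectors, which is proved in Section \ref{pf:gauss}.

\begin{lemma}\label{l:gauss}
Let $(\xi_1,\ldots,\xi_p)^\top\sim\cN(\bzero,\bS)$. Suppose that, for each $i$, the absolute
values in row $i$ of $\bS-\bI_p$ sum to at most $\delta_i\le1/2$. Then for all
$x_1,\ldots,x_p\ge0$ and $h\ge0$,
\[
\PP(|\xi_i|\ge x_i-h\text{ for all }i)\le
\prod_{i=1}^pG(x_i)\exp\{h(1+x_i)+2\delta_i(1+x_i)^2\}\,.
\]
\end{lemma}

Fix $\delta\in(0,1/4]$ with $\exp\{3\delta(1+u)^2\}\le1+\epsilon$. Call a tuple
$(j_1,\ldots,j_m)\in\cH_0^m$ \emph{separated} if $|A_{j_l,j_{l'}}|\le\delta/m$ whenever
$l\ne l'$. The entries of such a tuple are distinct, because $A_{j,j}=1$. Let $N$ be the
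number of separated tuples with all entries in $\cV_k$.

\medskip\noindent
\textbf{Step 1}. \emph{A large set contains many separated tuples.}
Choose the entries from $\cV_k$ one at a time. By \eqref{eq:A}, each chosen entry rules out at
most $Bm/\delta$ indices, itself included. At any stage, at most $Bm^2/\delta\le\epsilon k$
indices have been ruled out, provided that $c\le\epsilon\delta/B$. Hence
\begin{equation}\label{eq:lower}
|\cV_k|\ge(\pi_0\alpha+3\epsilon)k\quad\text{implies}\quad
N\ge\{(\pi_0\alpha+2\epsilon)k\}^m\,.
\end{equation}

\medskip\noindent
\textbf{Step 2}. \emph{Few separated tuples are expected.}
For a separated tuple, consider $(w_{j_1},\ldots,w_{j_m},w_{j_1+d},\ldots,w_{j_m+d})$. By
Lemma \ref{l:rep}(i), we may apply Lemma \ref{l:gauss} with
$(\delta_i,x_i)=(\delta+2m\rho,u)$ for the first $m$ coordinates and
$(\delta_i,x_i)=(2m\rho,v_k)$ for the last $m$. All $\delta_i$ are at most $1/2$ if $c$ is
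small. So the tuple lies in $\cV_k$ with probability at most $\{G(u)G(v_k)e^\eta\}^m$, where
\[
\eta=2\delta(1+u)^2+h(2+u+v_k)+4m\rho\{(1+u)^2+(1+v_k)^2\}\,.
\]
Here $u$ is a constant, and $v_k^2\le2\log(d/\alpha)\le CL$ because $G(v_k)\ge\alpha/d$. The
last two terms of $\eta$ thus sum to at most $C(hL^{1/2}+m\rho L)\le Cc$, which is at most
$\delta$ if $c$ is small. Then $e^\eta\le1+\epsilon$. Since $G(u)G(v_k)=\alpha k/d$ and there
are at most $(\pi_0d)^m$ tuples,
\begin{equation}\label{eq:upper}
\E(N)\le\{(1+\epsilon)\pi_0\alpha k\}^m\le\{(\pi_0\alpha+\epsilon)k\}^m\,.
\end{equation}

\medskip\noindent
By \eqref{eq:lower}, \eqref{eq:upper} and Markov's inequality,
\[
\PP\{|\cV_k|\ge(\pi_0\alpha+3\epsilon)k\}
\le\Big(\frac{\pi_0\alpha+\epsilon}{\pi_0\alpha+2\epsilon}\Big)^m
\le\Big(1-\frac\epsilon3\Big)^m\le e^{-\epsilon m/3}\,,
\]
as required. \qed

\subsection{Proof of Lemma \ref{l:gauss}}\label{pf:gauss}

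The symmetric matrices $\diag(\delta_i)\pm(\bS-\bI_p)$ are diagonally dominant with
nonnegative diagonals. Hence $\diag(1-\delta_i)\preceq\bS\preceq\diag(1+\delta_i)$ in the
positive semidefinite order, so that $\det\bS\ge\prod_i(1-\delta_i)$ and
$\bS^{-1}\succeq\diag\{(1+\delta_i)^{-1}\}$. The $\cN(\bzero,\bS)$ density is therefore at
most $\prod_i\{(1+\delta_i)/(1-\delta_i)\}^{1/2}\le\prod_ie^{2\delta_i}$ times the joint
density of independent $\cN(0,1+\delta_i)$ variables. Since $G\ge1$ on $(-\infty,0]$, the
probability in question is at most
\begin{equation}\label{eq:prod}
\prod_{i=1}^pe^{2\delta_i}G\Big\{\frac{x_i-h}{(1+\delta_i)^{1/2}}\Big\}
\le\prod_{i=1}^pe^{2\delta_i}G(x_i-\delta_ix_i-h)\,,
\end{equation}
whatever the signs of the $x_i-h$.

Next, $-(\log G)'(t)=\phi(t)/\{1-\Phi(t)\}\le1+\max(t,0)$. For $t\le0$ this holds because
$2\phi(0)<1$. For $t\ge0$ it follows by integrating
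$-\{\phi(s)/(1+s)\}'=\phi(s)(1+s+s^2)/(1+s)^2\le\phi(s)$ over $s\ge t$. Consequently
$G(x-y)\le G(x)e^{y(1+x)}$ for all $x,y\ge0$. Use this in \eqref{eq:prod} with
$y=\delta_ix_i+h$, and note that $2+x_i(1+x_i)\le2(1+x_i)^2$. \qed

\end{document}
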